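# JitterGrad: Momentum Accelerates Non-Smooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex $G$-Lipschitz function, $T$ iterations of Stochastic Gradient Descent (SGD) with batch size $b$ give error $O(\sigma R/\sqrt{bT}+GR/\sqrt T)$. The second term does not decrease with the batch size. This paper shows that momentum reduces it. We analyze a randomized form of SGD with momentum, called JitterGrad, whose last iterate in dimension $d$ has expected error
$$O\left(\frac{\sigma R}{\sqrt{bT}}+\frac{(d\log T)^{1/6}\,GR}{T^{2/3}}\right)$$
whenever $T\ge d\log T$. No smoothness is assumed, and the noise needs only a bounded variance. Each iteration uses one mini-batch at one point and $O(d)$ further time and memory. Up to logarithms, the method improves on SGD in every regime where the classical lower bounds allow an improvement. A simple test selects the step size without knowledge of $G$ or $\sigma$. We also prove lower bounds for arbitrary adaptive batch sizes. They show that no method that tolerates approximate subgradients can attain the new rate.

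## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1.1}$$
where $f$ is convex and $G$-Lipschitz and has a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$. A stochastic oracle returns $\nabla f(x,\xi)$, a jointly Borel function of the point $x$ and a fresh sample $\xi$. We assume that
$$\nabla f(x):=\mathbb E\,\nabla f(x,\xi)\in\partial f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2\qquad\text{for all }x.\tag{1.2}$$
A mini-batch gradient $\nabla f_S(x)$ is the average of $|S|=b$ independent oracle answers at $x$. Its variance is at most $\sigma_b^2:=\sigma^2/b$.

A method has two costs, the number of iterations $T$ and the number of samples $K$. For an $L$-smooth objective, SGD with a suitable batch size reaches accuracy $\varepsilon$ in $O(LR^2/\varepsilon)$ iterations, and acceleration lowers this to $O(\sqrt{LR^2/\varepsilon})$ [14]. In both cases the statistical cost stays at its optimal order. Without smoothness, the guarantee of SGD is
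$$\mathbb E f(\bar x_T)-f^*\le\frac{\sigma R}{\sqrt{bT}}+\frac{GR}{\sqrt T}.\tag{1.3}$$

It is convenient to put
$$N=\frac{\sigma^2R^2}{\varepsilon^2},\qquad \Gamma=\frac{G^2R^2}{d\,\varepsilon^2}.$$
Then (1.3) gives $T=O(d\Gamma)$ and $K=O(N+d\Gamma)$. The term $N$ is unavoidable, and so is the term $d\Gamma$ when $\Gamma\le1$.

For $\Gamma\gg1$, the known alternative is a cutting-plane method with large batches. It needs only $\tilde O(d)$ iterations, but it uses $\tilde O(dN+d)$ samples and stores a $d\times d$ matrix [15, 25]. Here and below, tildes hide logarithmic factors. This leaves the following question.

*Can a method as cheap as SGD be faster than SGD on every non-smooth convex problem with $\Gamma\gg1$, at no extra statistical cost?*

We show that it can. For $\Gamma\ge1$, and up to logarithms, the comparison is as follows.

| Method | Iterations | Samples | Memory |
|---|---|---|---|
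| Mini-batch SGD | $d\Gamma$ | $N+d\Gamma$ | $d$ |
| Mini-batch cutting planes [15, 25] | $d$ | $dN+d$ | $d^2$ |
| JitterGrad | $d\Gamma^{3/4}$ | $N+d\Gamma^{3/4}$ | $d$ |

### 1.1 Motivation

SGD with momentum can be written as a sequence $z_{t+1}=z_t-\eta\nabla f_{S_t}(x_t)$, where the gradient is taken at the running average $x_t$ of the points $z_t$. The usual analysis charges $\eta G^2/2$ for each step. This forces $\eta\approx R/(G\sqrt T)$ and gives (1.3) again.

Suppose instead that the average is taken in continuous time, and that each update occurs at a uniformly random moment of its unit time interval. Then the charge cancels in expectation whenever $f$ is affine along the step. We pay only for changes of the subgradient.

It remains to show that the trajectory does not stay on the kinks of $f$. The key observation is that every step preserves volume in the state space, whatever the oracle returns. The entropy of the state therefore never decreases. We use this fact, together with a small Gaussian perturbation, to bound the average change of the subgradient by $O(G(d\log T/T)^{1/3})$. A much larger step size then becomes safe.

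#### 1.1.1 An example

The following computation is only an illustration and is not used in the proofs. Let $f(x)=|x|$ and $\sigma=0$, and let $p=tx$ be the integral of $z$. In continuous time, $\ddot p=-\eta\operatorname{sign}p$, and the quantity $|p|+z^2/(2\eta)$ is conserved. Starting from $|z|\approx1$, the error at time $T$ is about $1/(\eta T)$.

The trajectory crosses the kink about $\eta T$ times. In the randomized scheme, each crossing adds a centered error of size $\eta$ to $z$. These errors add up to $\eta\sqrt{\eta T}$, which is harmless for $\eta\approx T^{-1/3}$. This suggests the rate $T^{-2/3}$.

### 1.2 Contribution

- We prove that JitterGrad solves (1.1) in $\tilde O(d\Gamma^{3/4})$ iterations with $\tilde O(N+d\Gamma^{3/4})$ samples (Theorem 1 and Corollary 1). To our knowledge, this is the first method with $O(d)$ memory that improves polynomially on the subgradient method as soon as $\varepsilon\ll GR/\sqrt d$, even for $\sigma=0$.
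- We give a test that selects the step size without knowledge of $G$ or $\sigma$ (Theorem 2).
- We prove a trade-off between iterations and samples for all methods with adaptive batch sizes (Theorem 3). For $\Gamma^5\le N\le d$, it shows that SGD is optimal among the methods that tolerate approximate subgradients. In this range JitterGrad is polynomially faster than all such methods, regardless of their time and memory (Corollary 2).

### 1.3 Structure

Section 2 reviews earlier work. Section 3.1 collects background, Section 3.2 presents JitterGrad and its rate, Section 3.3 treats the step size test, and Section 3.4 contains the lower bounds. Three auxiliary lemmas are proved in Appendix A.

## 2 Related work

### 2.1 Adaptive step size and adaptive batch size

Byrd et al. [6] and Bollapragada et al. [4] choose the batch size by testing the quality of the sampled gradient. Ostroukhov et al. [22] combine these tests with the AdaGrad step size and obtain $O(LR^2/\varepsilon)$ iterations under the exact norm test. Their aim of reducing the number of iterations without wasting samples is our starting point. Ji and Lan [13] obtain accelerated rates with adaptive steps and batches. All these results need smoothness.

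Carmon and Hinder [7] certify a step size through the distance traveled by the iterates. The test in Section 3.3 follows the same principle.

### 2.2 Momentum and randomization

Querying subgradients at the running average is due to Nesterov and Shikhman [20] and, as a general reduction, to Cutkosky [9]. For its equivalence with the stochastic heavy ball method, see [23]. These are the closest algorithms to ours, and their rate on Lipschitz convex functions is $T^{-1/2}$.

Sampling a random point of a step to obtain an unbiased line integral is also known [10, 24]. Volume preservation by leapfrog steps is a basic tool of Hamiltonian Monte Carlo [17]. Our Lemma 1 is a discrete relative of de Bruijn's identity [8]. The new ingredient is the use of these facts to bound the variation of subgradients along an optimization trajectory.

Randomized smoothing [11] reaches accuracy $\varepsilon$ in $O(d^{1/4}GR/\varepsilon)$ rounds. Each round queries many different points, and the total number of queries remains of order $G^2R^2/\varepsilon^2$.

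### 2.3 Dimension-dependent bounds

With exact subgradients, cutting-plane methods need $\tilde O(d)$ queries; see [21] for recent work. Mini-batch versions appear in [12, 15, 25]. Marsden et al. [15] obtain an additive bound for isotropic noise and $\tilde O(dN+d)$ under (1.2). They ask whether $\tilde O(N+d)$ is possible under (1.2). Corollary 2 shows that it is not, when non-differentiable objectives are allowed.

Woodworth and Srebro [26] ask for the oracle complexity of convex optimization with limited memory. Recursive cutting planes [3] improve on the subgradient method with nearly linear memory, but only at exponentially small accuracy. For feasibility problems with a separation oracle, Blanchard [2] shows that nearly linear memory allows no polynomial improvement of $\varepsilon^{-2}$. Theorem 1 shows that minimization behaves differently, at least in the real-number model used here.

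Our lower bound combines Nemirovski's function [18] with a term that confines useful queries to a hidden subspace. This device comes from the memory lower bound of [16].

## 3 Main Results

### 3.1 Background information

Throughout, $c$ and $C$ denote positive constants, and $\log$ is the natural logarithm.

**Definition 1.** A vector $g$ is a *$\delta$-subgradient* of $f$ at $x$ if $f(y)\ge f(x)+\langle g,y-x\rangle-\delta$ for all $y$. An oracle is *$\delta$-inexact* if its mean is a $\delta$-subgradient and its variance is at most $\sigma^2$. The case $\delta=0$ is (1.2).

With a $\delta$-inexact oracle, (1.3) holds with $\delta$ added to the right-hand side. For $\varepsilon\le cGR$, every method needs $\Omega(N)+\tilde\Omega(d\min\{1,\Gamma\})$ samples, even when $\delta=0$ [1, 5, 19].

We will use the perspective of $f$. Suppose that $x^*=0$ and $f^*=0$, and define
$$\varphi(p,\tau)=\tau f(p/\tau),\qquad p\in\mathbb R^d,\ \tau>0.$$
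This function is jointly convex and $G$-Lipschitz in $p$, and $0\le\varphi(p,\tau)\le G\|p\|$. With $x=p/\tau$, it has the subgradient
$$\big(\nabla f(x),\ f(x)-\langle\nabla f(x),x\rangle\big),\quad\text{whose last component is at most }0.\tag{3.1}$$

### 3.2 JitterGrad: momentum with random update times

Fix $T\ge\max\{3,d\log T\}$ and put
$$\rho=\left(\frac{d\log T}{T}\right)^{1/3},\qquad s=\frac{R}{\rho\sqrt T},\qquad \eta_*=\frac{R}{\sqrt T\,(G\sqrt\rho+\sigma_b)}.\tag{3.2}$$

**Algorithm 1 (JitterGrad).** *Input:* $R$, $T$, batch size $b$, step size $\eta$.

1. Draw $p_2,z_2\sim\mathcal N(0,s^2I)$ independently.
2. For $t=2,\dots,T$, draw $\zeta_t\sim\mathcal N(0,I)$, $u_t\sim\mathrm{Unif}[0,1]$ and a fresh batch $S_t$ of size $b$, and set
$$q_t=p_t+s\zeta_t,\qquad x_t=\frac{q_t+u_tz_t}{t+u_t},$$
$$z_{t+1}=z_t-\eta\nabla f_{S_t}(x_t),\qquad p_{t+1}=q_t+u_tz_t+(1-u_t)z_{t+1}.$$
3. Return $\hat x=p_{T+1}/(T+1)$.

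With $s=0$ and $u_t=0$, the recursion is the heavy ball method
$$x_{t+1}=x_t+\tfrac{t-1}{t+1}(x_t-x_{t-1})-\tfrac{\eta}{t+1}\nabla f_{S_t}(x_t).$$

**Theorem 1.** *Under (1.2), let $T\ge\max\{3,d\log T\}$ and $0<\eta\le\eta_*$. Then Algorithm 1 satisfies*
$$\mathbb Ef(\hat x)-f^*\le\frac{260R^2}{\eta T},\qquad \mathbb P\Big(\max_{t\le T+1}\|z_t\|>66R\Big)\le\frac18.$$
*In particular, for $\eta=\eta_*$,*
$$\mathbb Ef(\hat x)-f^*\le260\left(\frac{\sigma R}{\sqrt{bT}}+\frac{(d\log T)^{1/6}\,GR}{T^{2/3}}\right).$$

*Proof.* The recursion commutes with subtracting $x^*$ from $x_t,z_t$ and $tx^*$ from $p_t,q_t$. We may therefore assume that $x^*=0$ and $f^*=0$. The means of $z_2$ and $p_2$ then become $\bar z$ and $2\bar z$, where $\|\bar z\|\le R$.

Write $\hat g_t=\nabla f_{S_t}(x_t)$ and $H=G+\sigma_b$. From (3.2),
$$\frac1T\le\rho\le1,\qquad \frac{R^2}{T}\le ds^2\le R^2,\qquad \eta H\le\frac{R}{\sqrt{\rho T}}\le R.\tag{3.3}$$

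For the analysis, also define $q_{T+1}=p_{T+1}+s\zeta_{T+1}$. Let
$$\mu_t=\mathbb E\,\big\|\mathbb E[\zeta_t\mid q_t,z_t]\big\|.$$
This measures how much of the latest perturbation can be recovered from the state. Volume preservation gives, by Lemma 1,
$$\sum_{t=2}^{T+1}\mu_t\le4\rho^{3/2}T,\qquad\text{hence}\qquad sG\sum_{t=2}^{T+1}\mu_t\le4GR\sqrt{\rho T}.\tag{3.4}$$

**Step 1: one iteration.** Define
$$\mathcal E_t=\varphi(p_t,t)+\frac{\|z_t\|^2}{2\eta},\qquad Q_t=(q_t,t),\qquad V_t=(z_t,1).$$
The subgradients at the start of the step, at the query, and at the end of the step are
$$a_t=\nabla f(q_t/t),\qquad g_t=\nabla f(x_t),\qquad c_t=\nabla f\big(p_{t+1}/(t+1)\big).$$
Let $\mathbb E'$ denote expectation over $u_t$ and $S_t$ only. Integrating (3.1) along the segment from $Q_t$ to $Q_t+V_t$ gives
$$\varphi(Q_t+V_t)-\varphi(Q_t)\le\mathbb E'\langle g_t,z_t\rangle=\mathbb E'\langle\hat g_t,z_t\rangle.$$
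Since $p_{t+1}=q_t+z_t-(1-u_t)\eta\hat g_t$, convexity gives
$$\varphi(p_{t+1},t+1)-\varphi(Q_t+V_t)\le-(1-u_t)\eta\langle c_t,\hat g_t\rangle.$$
Also,
$$\frac{\|z_{t+1}\|^2-\|z_t\|^2}{2\eta}=-\langle\hat g_t,z_t\rangle+\frac\eta2\|\hat g_t\|^2.$$
Adding the three relations, we obtain
$$\mathbb E'\mathcal E_{t+1}-\mathcal E_t\le\varphi(q_t,t)-\varphi(p_t,t)+\eta\,\mathbb E'\Big[\tfrac12\|\hat g_t\|^2-(1-u_t)\langle c_t,\hat g_t\rangle\Big].$$

Put $e_t=\hat g_t-g_t$. Given $u_t$ and the past, $e_t$ is centered. All subgradients have norm at most $G$, so
$$\tfrac12\mathbb E'\|\hat g_t\|^2\le\tfrac12\sigma_b^2+\tfrac12\|a_t\|^2+G\,\mathbb E'\|g_t-a_t\|,$$
$$-\mathbb E'(1-u_t)\langle c_t,g_t\rangle\le-\tfrac12\|a_t\|^2+G\,\mathbb E'\|g_t-a_t\|+G\,\mathbb E'\|c_t-a_t\|,$$
$$-\mathbb E'(1-u_t)\langle c_t,e_t\rangle=-\mathbb E'(1-u_t)\langle c_t-a_t,e_t\rangle\le\tfrac12\sigma_b^2+G\,\mathbb E'\|c_t-a_t\|.$$
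The terms $\|a_t\|^2$ cancel. With $\nu_t=\|g_t-a_t\|+\|c_t-a_t\|$, we arrive at
$$\mathbb E'\mathcal E_{t+1}-\mathcal E_t\le\varphi(q_t,t)-\varphi(p_t,t)+\eta\sigma_b^2+2\eta G\,\mathbb E'\nu_t.\tag{3.5}$$

**Step 2: $g_t$ and $c_t$ are approximate subgradients at $q_t$.** Let $\alpha_t$ be the subgradient (3.1) at $Q_t$, and set
$$D_t(\Delta)=\varphi(Q_t+\Delta)-\varphi(Q_t)-\langle\alpha_t,\Delta\rangle.$$
This function is convex, nonnegative, zero at the origin, and $2G$-Lipschitz in its first $d$ coordinates.

A subgradient $\alpha'$ of $\varphi$ at $Q_t+\Delta$ is a $B$-subgradient at $Q_t$, where
$$B=\varphi(Q_t)-\varphi(Q_t+\Delta)+\langle\alpha',\Delta\rangle.$$
Since $\langle\alpha',\Delta\rangle\le\varphi(Q_t+2\Delta)-\varphi(Q_t+\Delta)$, we have $B\le D_t(2\Delta)-2D_t(\Delta)\le D_t(2\Delta)$.

Apply this with $\Delta=u_tV_t$ and with $\Delta=V_t-((1-u_t)\eta\hat g_t,0)$. It follows that $g_t$ and $c_t$ are $B_t$- and $B_t'$-subgradients of $\varphi(\cdot,t)$ at $q_t$, with
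$$B_t=D_t(2V_t),\qquad B_t'=D_t(2V_t)+4\eta G\|\hat g_t\|.\tag{3.6}$$

**Step 3: the errors telescope.** Let $\Phi_t(\theta)=\mathbb E\varphi(Q_t+\theta V_t)$. Since $\langle\alpha_t,V_t\rangle\ge\varphi(Q_t)-\varphi(Q_t-V_t)$,
$$\mathbb ED_t(2V_t)\le\Phi_t(2)-3\Phi_t(0)+2\Phi_t(-1).\tag{3.7}$$
We have $p_{t+1}+\theta z_{t+1}=q_t+(\theta+1)z_t-(1-u_t+\theta)\eta\hat g_t$. For $\theta\in\{-1,0,1\}$, the Lipschitz property and Lemma 2 therefore give
$$|\Phi_{t+1}(\theta)-\Phi_t(\theta+1)|\le\kappa_t:=2\eta GH+sG\mu_{t+1}.$$

Put $\Lambda_t=\Phi_t(1)+\Phi_t(0)-2\Phi_t(-1)$. Then $\Lambda_{t+1}\ge\Phi_t(2)+\Phi_t(1)-2\Phi_t(0)-4\kappa_t$, and (3.7) yields
$$\mathbb ED_t(2V_t)\le\Lambda_{t+1}-\Lambda_t+4\kappa_t.$$

Let $A=GR\sqrt{T/\rho}$. By (3.3) and (3.4), we have $T\eta GH\le A$ and $\sum_t\kappa_t\le6A$. By (3.1), $\Phi_t(\theta+1)-\Phi_t(\theta)\le G\,\mathbb E\|z_t\|$. Hence
$$\Lambda_{T+1}\le3G(2R+T\eta H)\le9A,\qquad -\Lambda_2\le2G\,\mathbb E\|q_2-z_2\|\le4GR\le4A.$$
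Summing gives $\sum_t\mathbb ED_t(2V_t)\le37A$. By (3.6),
$$\sum_{t=2}^T\mathbb E(B_t+B_t')\le78A.\tag{3.8}$$

**Step 4: the subgradient changes little on average.** Apply Lemma 3 to $g_t$ and to $c_t$. By (3.4) and (3.8), for every $r>0$,
$$\sum_{t=2}^T\mathbb E\nu_t\le\sqrt{2\pi}\left(\frac{78A}{r}+\frac{8rG\rho^{3/2}T}{s}\right).$$
For $r=3R/(\rho^{3/2}\sqrt T)$, the two fractions equal $26G\rho T$ and $24G\rho T$. Thus
$$\sum_{t=2}^T\mathbb E\nu_t\le126\,G\rho T.\tag{3.9}$$

**Step 5: conclusion.** Let $\mathcal F_t$ be the history before $\zeta_t$ is drawn. Let $\beta_t$ be the conditional expectation of the right-hand side of (3.5) given $\mathcal F_t$. By Jensen's inequality, $\beta_t\ge0$.

We have $GR\le GR\sqrt{\rho T}\le R^2/\eta$, so $\mathbb E\mathcal E_2\le3GR+R^2/\eta\le4R^2/\eta$. Lemma 2, (3.4) and (3.9) now give
$$\mathbb E\mathcal E_2+\sum_{t=2}^T\mathbb E\beta_t\le\frac{8R^2}{\eta}+252\,\eta T(\sigma_b^2+G^2\rho)\le\frac{260R^2}{\eta}.$$
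Since $(T+1)f(\hat x)\le\mathcal E_{T+1}$, the first claim follows.

The process $\mathcal E_t+\mathbb E[\sum_{i=t}^T\beta_i\mid\mathcal F_t]$ is a nonnegative supermartingale. With probability at least $7/8$, it stays below $2080R^2/\eta$. On that event $\|z_t\|\le65R$ for all $t$, which gives $\|z_t\|\le66R$ in the original coordinates. ∎

**Corollary 1.** *Let $\Gamma\ge1$. Algorithm 1 with $\eta=\eta_*$ and $b=\max\{1,\lceil CN/T\rceil\}$ reaches expected error $\varepsilon$ with*
$$T=\tilde O\big(d\Gamma^{3/4}\big)=\tilde O\left(d^{1/4}\Big(\frac{GR}{\varepsilon}\Big)^{3/2}\right),\qquad K=O(N+T).$$

Together with the lower bounds in Section 3.1, this determines when the sample complexity $N+d\Gamma$ of SGD is optimal. Up to logarithms, it is optimal exactly when $G^2R^2/\varepsilon^2\lesssim N+d$.

### 3.3 JitterGrad with Distance Test

The step size $\eta_*$ depends on $G$ and $\sigma$. The next algorithm needs neither.

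**Algorithm 2.** *Input:* $R$, $T$, $b$, and an initial step size $\eta_0>0$.

1. For $j=0,1,\dots$, run Algorithm 1 with $\eta_j=2^{-j}\eta_0$ and fresh randomness.
2. Stop at the first run that passes the *distance test* $\max_{t\le T+1}\|z_t\|\le\bar R:=66R$.
3. Return the average $\bar x$ of its points $x_t$ with $T/2<t\le T$.

Passing the test certifies the run even when its step size is larger than $\eta_*$.

**Theorem 2.** *Under (1.2), let $T\ge\max\{3,d\log T\}$ and $J=\max\{0,\lceil\log_2(\eta_0/\eta_*)\rceil\}$. Algorithm 2 makes at most $J+2$ runs in expectation, and*
$$\mathbb Ef(\bar x)-f^*\le C\sqrt{J+1}\,\frac{R^2}{T\min\{\eta_0,\eta_*\}}.$$

*Proof.* Consider one run with an arbitrary step size $\eta$, in the original coordinates. Put
$$\tau_t=t+u_t,\qquad t_0=\lfloor T/2\rfloor+1,\qquad W=\frac2T\Big(\|p_2\|+s\sum_{t=2}^T\|\zeta_t\|\Big).$$
Since $ds^2\le R^2$, we have $\mathbb EW^2\le4R^2$. The recursion gives
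$$\tau_tx_t-\tau_{t-1}x_{t-1}=(\tau_t-\tau_{t-1})z_t+s\zeta_t.$$
Hence $\|x_t\|\le\bar R+W$ whenever $t\ge t_0$ and $\max_{i\le t}\|z_i\|\le\bar R$.

The same identity can be written as $\tau_t(x_t-x_{t-1})=(\tau_t-\tau_{t-1})(z_t-x_{t-1})+s\zeta_t$. If the test is passed, this gives
$$\sum_{t>t_0}\|x_t-x_{t-1}\|\le4\bar R+3W.$$
Summation by parts then yields
$$\eta\sum_{t=t_0}^T\langle\hat g_t,x_t-x^*\rangle=\langle z_{t_0},x_{t_0}-x^*\rangle-\langle z_{T+1},x_T-x^*\rangle+\sum_{t>t_0}\langle z_t,x_t-x_{t-1}\rangle\le7\bar R(\bar R+W).$$

Next, define
$$\mathcal M=\sum_{t=t_0}^T\langle g_t-\hat g_t,x_t-x^*\rangle\,\mathbf 1\Big[\max_{i\le t}\|z_i\|\le\bar R\Big].$$
Its terms are martingale differences, so $\mathbb E\mathcal M^2\le CT\sigma_b^2R^2$. By convexity, a run that passes the test has error at most
$$U=\frac2T\left(\frac{7\bar R(\bar R+W)}{\eta}+|\mathcal M|\right).$$

Let $U_j$ be this variable for run $j$. Since $\sigma_bR/\sqrt T\le R^2/(\eta_*T)$,
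$$\mathbb EU_j^2\le\frac{CR^4}{T^2\min\{\eta_j,\eta_*\}^2}\le\frac{4^{1+(j-J)_+}\,CR^4}{T^2\min\{\eta_0,\eta_*\}^2}.$$
By Theorem 1, run $j$ is started with probability at most $8^{-(j-J)_+}$, and this event is independent of $U_j$. Summing over $j$ bounds both the expected number of runs and the second moment of the final error. ∎

### 3.4 Lower bounds

A *mini-batch method* chooses a point and a batch size at each iteration. Both may depend on all previous samples and on internal randomness, and the method sees every sample of the batch. We say that it *solves* a class of problems if, on each of them, it returns an $\varepsilon$-optimal point with probability at least $1/2$.

**Theorem 3.** *Fix $\theta\in(0,1]$. There are constants $c,C>0$, depending only on $\theta$, with the following property. Let $k,d\ge2$ be integers and $\sigma>0$. Consider either of the two settings:*

*(a) exact oracles (1.2), with $\Gamma\ge Ck^3$, $d\ge Ck^4\log d$ and $a=10$;*

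*(b) $\theta\varepsilon$-inexact oracles, with $\Gamma\ge Ck$, $d\ge Ck^2\log d$ and $a=4$.*

*If a mini-batch method solves the corresponding class with at most $T$ iterations and $K$ samples, then*
$$T\ge\frac{c\,dk}{\log d}\qquad\text{or}\qquad K\ge\frac{c\,dN}{k^a\log^2d}.$$
*This holds even for additive Gaussian noise with a known covariance.*

*Proof.* Rescale so that $\varepsilon=1$ and $R=2$. We may assume that $T\le d^2$.

**Step 1: the instance.** Let $\gamma=4\sqrt k$. In case (a), put $\omega=1/k$ and $h=\omega/\gamma$. In case (b), put $\omega=0$ and $h=\theta/\gamma$. Let
$$m=\lceil C_0k\log d/h^2\rceil,\qquad n=d-m,\qquad\beta=27/h,\qquad\lambda=2\beta\sqrt n,$$
where $C_0$ is a large constant. The hypotheses ensure that $n\ge d/2$ and $2\beta\sqrt d\le G$.

Draw $M\in\mathbb R^{n\times m}$ with independent $\mathcal N(0,\beta^2)$ entries, and denote its rows by $M_i$. Draw $v_1,\dots,v_k$ independently and uniformly from the unit sphere of $\mathbb R^m$. For $x=(w,y)\in\mathbb R^n\times\mathbb R^m$, let $f(x)$ be the maximum of the following ordered list of pieces:
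$$2\gamma(\|y\|-2)-3;\qquad\pm(\lambda w_i-\langle M_i,y\rangle)-3\quad(i\le n);\qquad\ell_j=-\gamma\langle v_j,y\rangle-j\omega\quad(j\le k).$$

The oracle first selects a piece.

- In case (a), it selects the first maximal piece.
- In case (b), it selects the first piece with value at least $\max\{f(x),\theta/2\}-\theta$. If there is none, it selects the first maximal piece.

It returns the gradient of that piece, with $\mathcal N(0,\sigma^2I/m)$ noise added to the $y$-coordinates. The oracle is exact in case (a) and $\theta$-inexact in case (b).

Put $y^*=\sum_jv_j/\sqrt k$ and $w^*=My^*/\lambda$. By Gaussian and spherical concentration, with probability at least $0.99$,
$$|\langle v_i,v_j\rangle|\le\tfrac1{4k}\ \ (i\ne j),\qquad\max_i\|M_i\|^2\le4m\beta^2,\qquad\|w^*\|\le\|y^*\|.$$
On this event $f$ is $G$-Lipschitz, $\|(w^*,y^*)\|\le2$, and $f(w^*,y^*)=-3=f^*$. Every $1$-optimal point then satisfies
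$$\|y\|\le5,\qquad\langle v_k,y\rangle\ge1/\gamma\ge h.\tag{3.10}$$

**Step 2: the pieces $\ell_j$ are found one at a time.** Let $\mathcal O_j$ apply the same selection rule to the list without $\ell_{j+1},\dots,\ell_k$. Thus $\mathcal O_k$ is the true oracle. Call a point *$j$-safe* if $\|y\|>5$, or if $|\langle v_l,y\rangle|\le h/4$ for all $l\ge j$.

We claim that $\mathcal O_j$ and $\mathcal O_k$ select the same piece at a $j$-safe point. This piece is either the one selected by $\mathcal O_{j-1}$, or it is $\ell_j$. In the latter case,
$$\|y\|\le5,\qquad\|\lambda w-My\|_\infty\le3,\qquad\langle v_{j-1},y\rangle\ge h/2\ \ (\text{if }j\ge2).\tag{3.11}$$

If $\|y\|>5$, the first piece is larger than $1$ and exceeds every $\ell_l$, so the claim holds. Now let $\|y\|\le5$.

- In case (a), $\ell_l<\ell_j\le0$ for $l>j$. If $\ell_j$ is selected, all pieces are nonpositive, and $\ell_{j-1}\le\ell_j$ gives $\langle v_{j-1},y\rangle\ge3h/4$.
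- In case (b), $|\ell_l|\le\theta/4$ for $l\ge j$, so the three oracles use the same threshold. If no piece before $\ell_j$ reaches it, the threshold equals $-\theta/2$ and $\ell_j$ reaches it. All earlier pieces are then below $-\theta/2$, which gives (3.11).

This proves the claim.

Now run the method in stages. Stage $j$ uses $\mathcal O_j$ and ends at the first query $(w^j,y^j)$ at which $\ell_j$ is selected. After stage $k$, continue with $\mathcal O_k$.

Let the *shadow points* of stage $j$ be the queries and the output obtained by continuing with $\mathcal O_{j-1}$ from the start of that stage, with the same noise and internal randomness. There are at most $T+1$ of them. These points, together with $y^1,\dots,y^{j-1}$, are independent of $v_j,\dots,v_k$.

The projection of a uniform unit vector onto a fixed subspace of dimension at most $k$ has norm above $h/20$ with probability at most $d^{-5}$. By a union bound, the following therefore holds with probability at least $0.99$. For every stage $j$, every shadow point $(w,y)$ of that stage and every $l\ge j$, the projection of $v_l$ onto $\operatorname{span}(y^1,\dots,y^{j-1},y)$ has norm at most $h/20$.

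On this event all shadow points of stage $j$ are $j$-safe. By the claim, each stage follows its shadow until it ends, and the staged run equals the true run. By (3.10), the method can succeed only if all $k$ stages end.

In that case, let $L_j=\operatorname{span}(y^1,\dots,y^j)$. The query $(w^j,y^j)$ is a shadow point of stage $j$, so (3.11) gives
$$h/2\le\langle v_j,y^{j+1}\rangle\le5\cdot h/20+\operatorname{dist}(y^{j+1},L_j).$$

Let $\mathcal A$ be the event that, in the true run, every $\ell_j$ is selected and the first queries $(w^j,y^j)$ at which this happens satisfy
$$\|\lambda w^j-My^j\|_\infty\le3\ \ (j\le k),\qquad\operatorname{dist}(y^{j+1},L_j)\ge h/4\ \ (j<k).$$
We have shown that $\mathbb P(\mathcal A)\ge0.4$.

**Step 3: the event $\mathcal A$ requires information about $M$.** Let $\Pi$ consist of $v_1,\dots,v_k$, the internal randomness, the indices of the selected pieces and all the samples.

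Each index takes at most $3d$ values. Given the index and the past, a sample depends on $M$ only through a Gaussian observation of at most one row. By the chain rule and the formula for the divergence between Gaussians,
$$I(M;\Pi)\le T\log(3d)+\frac{mK}{2\sigma^2}\,\mathbb E\max_i\|M_i\|^2\le T\log(3d)+\frac{2m^2\beta^2K}{\sigma^2}.$$

Suppose instead that $M$ were independent of $\Pi$, and fix $\Pi$ satisfying the distance conditions. Given the products of $M_i$ with $y^1,\dots,y^j$, the variable $\langle M_i,y^{j+1}\rangle$ is Gaussian with standard deviation at least $\beta h/4$. It falls in a prescribed interval of length $6$ with probability at most $24/(27\sqrt{2\pi})\le e^{-1}$. So $\mathcal A$ would have probability at most $e^{-n(k-1)}$.

By (A.2),
$$I(M;\Pi)\ge0.4\,n(k-1)-\log2\ge dk/20.$$
Hence either $T\log(3d)\ge dk/40$, or $K\ge c\,d\sigma^2h^6/(k\log^2d)$. Substituting the two values of $h$ completes the proof. ∎

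**Corollary 2.** *Fix $\theta\in(0,1/8]$, and let $\Gamma\ge C$ and $\Gamma^5\le N\le d$. With $\theta\varepsilon$-inexact oracles, the sample complexity of (1.1) is $\tilde\Theta(d\Gamma)$. With exact oracles, it lies between $\tilde\Omega(d\Gamma^{1/3})$ and $\tilde O(d\Gamma^{3/4})$.*

*Proof.* A method with $K$ samples makes at most $K$ iterations. Apply Theorem 3 with $k=\lfloor c\Gamma\rfloor$ in case (b) and $k=\lfloor c\Gamma^{1/3}\rfloor$ in case (a). The upper bounds follow from Section 3.1, Corollary 1 and Markov's inequality. ∎

Theorem 3(a) also limits what adaptive batch sizes can achieve. Take $k$ to be a large enough power of $\log d$, and let $\Gamma\ge Ck^3$. Then every method with $d\log^{O(1)}d$ iterations needs $\tilde\Omega(dN)$ samples, as many as a cutting-plane method with fixed batches.

## 4 Conclusion

SGD with momentum, random update times and a small Gaussian perturbation replaces the term $GR/\sqrt T$ by $\tilde O(d^{1/6}GR/T^{2/3})$ on every Lipschitz convex function. It keeps the optimal statistical term and the iteration cost of SGD. The gain relies on the oracle mean being an exact subgradient, and Theorem 3 shows that this reliance is necessary.

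We have not determined the optimal exponent of $\Gamma$, which lies between $1/3$ and $3/4$ in the range of Corollary 2. Our bound is polynomial in $G$, so cutting planes need fewer samples when the noise is small or $\Gamma$ is very large. The constants are not optimized, and we make no claim about practical performance.

## Appendix A. Auxiliary information

We write $\operatorname{Ent}$ for differential entropy. Conditioning does not increase it, and a Gaussian maximizes it for a given second moment [8]. We also use two standard inequalities. If a distribution $P$ has mean $\bar m$, then
$$\mathrm{KL}(P\,\|\,\mathcal N(0,I))\ge\tfrac12\|\bar m\|^2.\tag{A.1}$$
For any distributions $P,Q$ and any event $\mathcal A$,
$$P(\mathcal A)\log\frac1{Q(\mathcal A)}\le\mathrm{KL}(P\,\|\,Q)+\log2.\tag{A.2}$$

The lemmas below use the setting and notation of the proof of Theorem 1.

**Lemma 1.** $\sum_{t=2}^{T+1}\mu_t\le4\rho^{3/2}T$.

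*Proof.* Let $X_t=(p_t,z_t)$ and $Y_t=(q_t,z_t)$. For fixed $u_t$ and $S_t$, the map $Y_t\mapsto X_{t+1}$ is the composition of
$$(p,z)\mapsto(p+u_tz,z),\qquad(p,z)\mapsto\Big(p,\ z-\eta\nabla f_{S_t}\big(\tfrac p{t+u_t}\big)\Big),\qquad(p,z)\mapsto(p+(1-u_t)z,z).$$
Each of these maps is a Borel bijection that preserves Lebesgue measure, by Fubini's theorem. No continuity of the oracle is needed. Since $(u_t,S_t)$ is independent of $Y_t$,
$$\operatorname{Ent}(X_{t+1})\ge\operatorname{Ent}(X_{t+1}\mid u_t,S_t)=\operatorname{Ent}(Y_t).$$
Next, (A.1) applied to the conditional law of $\zeta_t$ given $Y_t$ yields
$$\operatorname{Ent}(Y_t)-\operatorname{Ent}(X_t)=I(\zeta_t;Y_t)\ge\tfrac12\mathbb E\|\mathbb E[\zeta_t\mid Y_t]\|^2\ge\tfrac12\mu_t^2.$$
All these entropies are finite, because $X_2$ is Gaussian and all second moments are finite.

By (3.3), the $L^2$ norms of $z_t$, $q_2$ and $q_{t+1}-q_t$ are at most $tR$, $3R$ and $(t+2)R$, respectively. Hence $\mathbb E\|Y_{T+1}\|^2\le6T^4R^2$. Since $\operatorname{Ent}(X_2)=d\log(2\pi es^2)$, we get
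$$\frac12\sum_{t=2}^{T+1}\mu_t^2\le\operatorname{Ent}(Y_{T+1})-\operatorname{Ent}(X_2)\le d\log\frac{3T^4R^2}{ds^2}\le6d\log T=6\rho^3T.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, and let $\theta\in\mathbb R$. Then*
$$0\le\mathbb E\psi(q_t+\theta z_t)-\mathbb E\psi(p_t+\theta z_t)\le sG\mu_t.$$

*Proof.* The left inequality is Jensen's. Let $\nabla\psi$ be a Borel selection of subgradients. By convexity, the difference is at most
$$s\,\mathbb E\langle\nabla\psi(q_t+\theta z_t),\zeta_t\rangle=s\,\mathbb E\big\langle\nabla\psi(q_t+\theta z_t),\mathbb E[\zeta_t\mid q_t,z_t]\big\rangle\le sG\mu_t.$$
∎

**Lemma 3.** *Let $\psi$ be as in Lemma 2. Let $g$ and $B\ge0$ be random, with arbitrary dependence on the run, and suppose that $g$ is a $B$-subgradient of $\psi$ at $q_t$. Then for every $r>0$,*
$$\mathbb E\|g-\nabla\psi(q_t)\|\le\sqrt{2\pi}\left(\frac{\mathbb EB}r+\frac{rG\mu_t}s\right).$$

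*Proof.* Let $\zeta'\sim\mathcal N(0,I)$ be independent of everything else, and put $a=\nabla\psi(q_t)$. The subgradient inequalities for $a$ and $g$ give
$$\psi(q_t+r\zeta')-\psi(q_t)-r\langle a,\zeta'\rangle\ge\max\{0,\ r\langle g-a,\zeta'\rangle-B\}\ge r\langle g-a,\zeta'\rangle_+-B.$$
Taking expectations and using convexity once more,
$$\frac{r\,\mathbb E\|g-a\|}{\sqrt{2\pi}}-\mathbb EB\le\mathbb E\psi(q_t+r\zeta')-\mathbb E\psi(q_t)\le r\,\mathbb E\langle\nabla\psi(q_t+r\zeta'),\zeta'\rangle.$$
The centered Gaussian vector $s\zeta'-r\zeta_t$ is independent of $(p_t,\ s\zeta_t+r\zeta')$, and hence of $q_t+r\zeta'$. The right-hand side therefore equals
$$\frac{r^2}s\,\mathbb E\langle\nabla\psi(q_t+r\zeta'),\zeta_t\rangle.$$
Conditioning on $(q_t,z_t,\zeta')$ bounds this by $r^2G\mu_t/s$. Rearranging gives the claim. ∎
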